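\documentclass{amsart}
\usepackage{amssymb,amsmath,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\bp{\boldsymbol{p}}
\def\be{\boldsymbol{e}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\d{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Dimension-Free Maximal Inequalities]{Dimension-Free Maximal Inequalities and the Stability of Mixed Residual Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{MIM, Schr\"odinger operators, Reverse H\"older potentials, Dimension-free estimates, Riesz transforms}
\subjclass[2020]{35J10, 42B37, 65N12, 65N15.}

\begin{abstract}
In their analysis of the mixed residual method for $-\Delta u+\omega u=f$, Gu, Fang, Sun and Du assume that $\omega$ varies slowly, so that the loss is non-degenerate. Behind this assumption lies the maximal inequality $\|\omega u\|_p\le C\|(-\Delta+\omega)u\|_p$. Shen and Auscher--Ben Ali proved it on $\R^d$ for reverse H\"older potentials, with constants depending on $d$. We prove it for $1<p<q$ with a constant depending only on $p$, $q$ and a Gaussian reverse H\"older characteristic of $\omega$ of order $q$. The same constant serves in all dimensions, on $\R^d$ and on all smooth bounded convex domains with Dirichlet, Neumann or Robin conditions. For a nonnegative polynomial it depends only on $p$ and the degree. When $q>2$, it follows that a suitably weighted mixed residual loss bounds the error with a constant depending only on $q$ and the characteristic. On $\R^d$ we also obtain dimension-free bounds for the Riesz transform $\nabla(-\Delta+\omega)^{-1/2}$ when $1<p<2q$.
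\end{abstract}
\maketitle

\section{Introduction}

The deep Galerkin method (DGM) \cite{SS} and the deep mixed residual method (MIM) \cite{MIM} train a neural network by minimizing a residual. Their error analysis \cite{LTYZ,GFSD} rests on a stability inequality, which bounds the error by the loss. Since these methods are meant for high-dimensional problems, one wants to know when the constant in this inequality is independent of the dimension, of the domain and of the size of the coefficients.

Gu, Fang, Sun and Du \cite{GFSD} study MIM for
\begin{equation}\label{pde}
Lu:=-\Delta u+\omega u=f
\end{equation}
on a convex domain $\Omega\subset\R^d$, with exactly enforced Dirichlet, Neumann or Robin conditions. Their loss is $\int_\Omega\omega|\bp-\nabla u|^2+|-\dv\bp+\omega u-f|^2$. They impose an \emph{insensible variation} condition: $\|\nabla\omega\|_\infty\le\gamma(\inf\omega)^{3/2}$ with $\gamma<1$. Their integration by parts then bounds the squared error in the norm
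\begin{equation}\label{norm}
\|(u,\bp)\|_\omega^2=\int_\Omega \omega^2u^2+\omega|\nabla u|^2+\omega|\bp|^2+|\dv\bp|^2\d x
\end{equation}
by $(1-\gamma)^{-1}$ times the loss. This constant is ideal, but the condition already excludes $\omega=1+\lambda|x|^2$ for large $\lambda$. With no condition, an elementary least-squares identity gives the constant $\sup\omega/\inf\omega$. Taking $\bp=\nabla u$ shows that any uniform result must contain the case $p=2$ of the \emph{maximal inequality}
\begin{equation}\label{maximal}
\|\omega u\|_p\le C\|Lu\|_p .
\end{equation}

Inequality \eqref{maximal} has a long history. Everitt and Giertz \cite{EG} proved it in $L^2$ under a condition of the form $|\nabla\omega|\le\gamma\omega^{3/2}$. Shen \cite{Shen} and Auscher and Ben Ali \cite{AB} proved it in $L^p(\R^d)$, $p\le q$, for potentials in the reverse H\"older class $B_q$. Their arguments use doubling and coverings, so the constants depend on $d$. Dimension-free estimates, in the spirit of Stein's theorem on Riesz transforms \cite{St83}, are known in special cases. The transform $\nabla L^{-1/2}$ has such bounds for all $\omega\ge0$ if $1<p\le2$ \cite{Dz}, and for $1<p<\infty$ for the harmonic oscillator \cite{HRST}. The closest results are those of Urban and Zienkiewicz \cite{UZ}, for polynomials satisfying certain conditions of C.~Fefferman, and of Kucharski \cite{Ku}, for sums of one-variable power-like potentials of at most quadratic growth. All of them concern the whole space.

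In this article we prove a dimension-free form of the maximal inequality of Shen and Auscher--Ben Ali, which also holds uniformly over convex domains. The proof differs from theirs in three respects. (i) Cubes are replaced by Gaussian measures restricted to $\Omega$. This decomposition comes from Eldan's stochastic localization \cite{El}, in the form used by Klartag and Putterman \cite{KP}. (ii) The Calder\'on--Zygmund argument is replaced by a differential inequality for one functional, in which the Gaussians widen while the solution evolves. (iii) Local boundedness of subsolutions is replaced by hypercontractivity on each Gaussian.

\subsection{Results and Comparisons}
Let $\Omega$ be $\R^d$ or a smooth bounded convex domain. The characteristic $[\omega]_q$ is the supremum, over restricted Gaussians, of the ratio between the $L^q$ mean and the geometric mean of $\omega$ (Definition \ref{def:char}). Our main result, Theorem \ref{thm:main}, says that if $[\omega]_q\le K$, then for all three boundary conditions
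\[
\|\omega L^{-1}f\|_p\le C(p,q,K)\|f\|_p,\qquad 1<p<q .
\]
The characteristic is bounded independently of $d$ and $\Omega$ under the condition of \cite{GFSD} with any fixed $\gamma$, for all nonnegative polynomials of a given degree, and for any given positive power of any norm. It does not grow when potentials are added, however many there are.

There are two consequences.
\begin{itemize}
\item Let $\Omega$ be bounded, $q>2$, and $\omega$ bounded above and away from zero. Then the MIM loss bounds the squared error in the norm \eqref{norm} with a constant $C(q,K)$ (Theorem \ref{thm:mim}). The weight of $|\bp-\nabla u|^2$ has to be a slowly varying majorant of $\omega$. Such a weight always exists, and under the condition of \cite{GFSD} it can be $\omega$ itself.
\item On $\R^d$, the transforms $D^2L^{-1}$ and $\nabla L^{-1/2}$ have norm at most $C(p,q,K)$ for $1<p<q$ and $1<p<2q$, respectively. For polynomials and powers of norms, $\omega^aL^{-a}$ has dimension-free bounds for all $a>0$ and $1\le p\le\infty$ (Theorem \ref{thm:riesz}).
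\end{itemize}
Table \ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Potential & Domain & Dimension-free\\
\midrule
\cite{EG}; \cite{GFSD} & small gradient & $\R^d$; convex & yes\\
\cite{Shen,AB} & reverse H\"older & $\R^d$ & no\\
\cite{UZ,Ku} & special classes & $\R^d$ & yes\\
this paper & reverse H\"older, $[\omega]_q\le K$ & $\R^d$ and convex & yes\\
\bottomrule
\end{tabular}
\medskip
\caption{Known forms of the maximal inequality \eqref{maximal}.}\label{tab}
\end{table}

Section \ref{sec:pre} introduces the characteristic and the loss. Section \ref{sec:main} deduces the results from two semigroup estimates, which are proved in Section \ref{sec:derive}. Section \ref{sec:end} discusses limitations.

\section{Gaussian Characteristic and Mixed Residual Method}\label{sec:pre}

\subsection{The Gaussian characteristic}
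The following is assumed throughout.

\begin{assumption}\label{as:domain}
Either $\Omega=\R^d$, or $\Omega$ is a bounded convex domain with smooth boundary, on which we impose $u=0$, or $\partial_\nu u+\alpha u=0$ with a constant $\alpha\ge0$. The potential $\omega$ is locally integrable and positive almost everywhere.
\end{assumption}

The operator $L$ is defined by its quadratic form, and
\[
L^{-a}=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{-tL}\d t,\qquad a>0 .
\]
We write $P_t$ for the Neumann heat semigroup of $\Omega$, which is $e^{t\Delta}$ if $\Omega=\R^d$. The semigroup $e^{-tL}$ is positive. It decreases when $\omega$ increases, and when the Neumann condition is replaced by one of the other two \cite{Ou}. In particular $|e^{-tL}f|\le e^{-c_\omega t}P_t|f|$, where $c_\omega=\operatorname{ess\,inf}\omega\ge0$.

Let $G_t(z)=(2\pi t)^{-d/2}e^{-|z|^2/(2t)}$. For $y\in\R^d$, let $\mu_{y,t}$ be the probability measure on $\Omega$ with density proportional to $G_t(y-x)$.

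\begin{definition}\label{def:char}
For $1<q<\infty$ and a probability measure $\mu$ on $\Omega$, put
\[
R_q(\omega;\mu)=\frac{\|\omega\|_{L^q(\mu)}}{\exp\int\log\omega\d\mu},\qquad
[\omega]_q=\sup_{y\in\R^d,\ 0<t<1/c_\omega}R_q(\omega;\mu_{y,t}).
\]
Here $1/0=\infty$, and $R_q=\infty$ if $\omega\notin L^q(\mu)$.
\end{definition}

Measuring weights by Gaussian averages goes back to Petermichl and Volberg \cite{PV}. On $\R^d$, a weight in $B_q$ is doubling, belongs to $A_\infty$, and belongs to $B_{q'}$ for some $q'>q$. Summing over dyadic annuli then gives $[\omega]_{q'}<\infty$. So in each fixed dimension our hypothesis covers the reverse H\"older classes of \cite{Shen,AB}.

\begin{proposition}\label{prop:rules}
\begin{enumerate}
\item[(a)] $R_q(\omega_1+\omega_2;\mu)\le\max_iR_q(\omega_i;\mu)$.
\item[(b)] $[\min(\omega,n)+\varepsilon]_q\le[\omega]_q$ for $n>c_\omega$ and $\varepsilon>0$.
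\item[(c)] If $|\nabla\omega|\le\gamma c_\omega^{1/2}\omega$, then $[\omega]_q\le e^{q\gamma^2/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The $L^q$ norm is subadditive and the geometric mean is superadditive, which gives (a). For (b), write $\omega=\min(\omega,n)h$. Both factors are nondecreasing functions of $\omega$, so the inequalities of Chebyshev and Jensen give
\[
\|\omega\|_{L^q(\mu)}\ge\|\min(\omega,n)\|_{L^q(\mu)}\|h\|_{L^q(\mu)}\ge\|\min(\omega,n)\|_{L^q(\mu)}\,e^{\int\log h\d\mu}.
\]
Hence truncation does not increase $R_q$, and (a) allows us to add $\varepsilon$. Part (c) is inequality \eqref{herbst} below, applied to $q\log\omega$.
\end{proof}

Next we give a criterion that can be checked on line segments.

\begin{definition}
A continuous function $\omega\ge0$ on $\Omega$, not identically zero, is \emph{$K$-tame} if on every segment $I\subset\Omega$
\begin{equation}\label{tame}
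\sup_I\omega\le K\exp\Big(\frac1{|I|}\int_I\log\omega\Big).
\end{equation}
\end{definition}

Sums and maxima of $K$-tame functions are $K$-tame. So is $\min(\omega,n)+\varepsilon$. The constants multiply under products, and $\omega^\kappa$ is $K^\kappa$-tame for $\kappa>0$.

\begin{proposition}\label{prop:tame}
\begin{enumerate}
\item[(a)] Inequality \eqref{tame} holds with $K=6e$ for every seminorm of an affine map, and with $K=(6e)^k$ for the modulus of every polynomial of degree at most $k$.
\item[(b)] If $\omega$ is $K$-tame, then $R_q(\omega;\mu_{y,t})\le C(q,K)$ for all $y$, $t$ and $q$.
\end{enumerate}
\end{proposition}

Part (b) is a standard application of localization, as in \cite{NSV}.

\begin{proof}
(a) Let $N(s)=\|v_0+sv_1\|$ attain its minimum over $[0,1]$ at $s_0$. Then $N(s)\ge N(s_0)$ and $N(s)\ge|s-s_0|\|v_1\|-N(s_0)$. Therefore
\[
3N(s)\ge N(s_0)+|s-s_0|\|v_1\|\ge|s-s_0|\sup_{[0,1]}N .
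\]
Since $\int_0^1\log|s-s_0|\d s\ge-\log(2e)$, the first claim follows. On a segment, a polynomial is a product of at most $k$ complex affine factors, which gives the second.

(b) Replacing $\omega$ by $\omega+\varepsilon$, we may assume $\omega>0$. Parametrize a segment by $[0,\ell]$ and put $h(s)=\sup_{[0,s]}\omega$. By \eqref{tame},
\begin{equation}\label{needle}
\int_0^s\log\frac{h(s)}{\omega}\le s\log K,\qquad\text{and hence}\qquad h(s)\le K^2h(s/2).
\end{equation}
In particular $\omega$ has at most polynomial growth on $\Omega$.

Let $\sigma$ be the probability measure on $[0,\ell]$ with density proportional to $e^{-\beta s}$, $\beta\ge0$. Rescale so that $\min(\ell,1/\beta)=1$. The density is then at most $e^{2-s}$. Summing \eqref{needle} over unit intervals gives
\[
\int\omega^q\d\sigma\le Ch(1)^q,\qquad \int\log_+\frac{h(1)}\omega\d\sigma\le C,
\]
so that $R_q(\omega;\sigma)\le C(q,K)$.

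We now use the localization theorem of Fradelizi and Gu\'edon \cite{FG}. Let $F_1,F_2$ be continuous on a compact convex set. Among the log-concave probability measures on that set with $\int F_1\ge0$, the maximum of $\int F_2$ is attained at a point mass or at a log-affine measure on a segment. Given a log-concave $\mu$ with compact support in $\Omega$, take $F_1=\int\log\omega\d\mu-\log\omega$ and $F_2=\omega^q$. This gives $R_q(\omega;\mu)\le C(q,K)$. Exhausting $\Omega$ by compact convex sets completes the proof.
\end{proof}

Singular potentials are also allowed. On $\R^{3n}$, consider
\[
\omega=\sum_{i<j}|x_i-x_j|^{-\beta}+\sum_i|x_i|^\kappa,\qquad 0<\beta<3/q,\quad\kappa>0 .
\]
Each term is a $B_q$ weight of a three-dimensional orthogonal projection. By Proposition \ref{prop:rules}(a), $[\omega]_q$ is bounded independently of the number $n$ of particles.

\subsection{Mixed Residual Method}
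For the numerical method we add the following.

\begin{assumption}\label{as:mim}
The domain is bounded, $\omega\in L^\infty(\Omega)$ and $c_\omega>0$. The weight $W$ is Lipschitz on $\overline\Omega$ and satisfies
\[
W\ge\omega,\qquad|\nabla W|\le W\omega^{1/2}.
\]
\end{assumption}

One can always take $W=\|\omega\|_\infty$. For Lipschitz $\omega$ one can also take
\begin{equation}\label{shift}
W=\omega+\big\|(\omega^{-1/2}|\nabla\omega|-\omega)_+\big\|_\infty ,
\end{equation}
which equals $\omega$ under the condition of \cite{GFSD}.

Let $f\in L^2(\Omega)$, let $u_e$ be the weak solution of \eqref{pde} with boundary datum $g$, and put $\bp_e=\nabla u_e$. A pair $(u,\bp)\in H^1\times H(\dv)$ is \emph{admissible} if on $\partial\Omega$ it satisfies $u=g$ in the Dirichlet case, and $\bp\cdot\nu+\alpha u=g$ otherwise. In MIM this is arranged by a final modification layer. The loss is
\begin{equation}\label{loss}
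\mathcal L(u,\bp)=\int_\Omega W|\bp-\nabla u|^2+|-\dv\bp+\omega u-f|^2\d x .
\end{equation}

Two examples explain the hypotheses. First, no weight $W$ gives uniform stability for all $\omega$, because \eqref{maximal} is not uniform in $\omega$. On $(-1,1)$ take $\omega=1+\lambda\mathbf 1_{x>0}$ and $u=L^{-1}1\ge0$. If $\|\omega u\|_2$ stayed bounded as $\lambda\to\infty$, a subsequence would converge in $C^1$. The limit would vanish for $x\ge0$ and solve $-u''+u=1$ for $x<0$. It would thus equal $1-\cosh x<0$ there, which is impossible.

Second, the choice $W=\omega$ is not uniformly stable even for quadratic polynomials. Take zero data and $\omega=x^2+\ell^{-2}$ on $(-\ell,\ell)$, a rescaling of $1+\ell^4x^2$ on $(-1,1)$. Let $h>0$ be a decaying solution of $h''=x^2h$ on $[0,\infty)$. Put $u=h(|x|)\max(-1,\min(\ell x,1))$ and $\bp=h'(|x|)$, both cut off near $\pm\ell$. With $W=\omega$ the loss is $O(1/\ell)$, while $\|(u,\bp)\|_\omega$ stays away from zero.

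\section{Proof of Main Results}\label{sec:main}

\subsection{Maximal Inequality}
The central estimate says that at time $t$ the semigroup has little mass where $\omega\gg1/t$. It is proved in Section \ref{sec:derive}.

\begin{theorem}\label{thm:key}
Let $1<p<\infty$, $1\le b<q$ and $[\omega]_q\le K$. Suppose that $\omega$ is bounded, that $c_\omega>0$, and that the boundary condition, if any, is the Neumann one. Then
\[
\int_0^\infty\!\!\int_\Omega(t\omega)^b\,|e^{-tL}f|^p\d x\,\frac{\mathrm dt}t\le C(p,b,q,K)\|f\|_p^p .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:domain} hold and let $[\omega]_q\le K$ for some $q>1$. If $1<p<\infty$ and $0<a<q/p$, then
\[
\|\omega^aL^{-a}f\|_{L^p(\Omega)}\le C(a,p,q,K)\|f\|_{L^p(\Omega)} .
\]
In particular \eqref{maximal} holds for $1<p<q$ with $C=C(p,q,K)$.
\end{theorem}

\begin{proof}
We may assume $f\ge0$. Let $L'$ be the Neumann operator with potential $\min(\omega,n)+\varepsilon$. Then $(L+\varepsilon)^{-a}f\le L'^{-a}f$. By Proposition \ref{prop:rules}(b) and monotone convergence, it suffices to treat $L'$. So we may assume the hypotheses of Theorem \ref{thm:key}.

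Choose $b$ with $\max(1,ap)<b<q$ and put $u_t=e^{-tL}f$. Split the integral defining $L^{-a}f(x)$ at $t=1/\omega(x)$, and apply H\"older's inequality to the second part:
\[
\Gamma(a)\,\omega^aL^{-a}f\le\frac1a\sup_{t>0}P_tf+\Big(\int_1^\infty s^{\frac{ap-b}{p-1}}\frac{\mathrm ds}s\Big)^{1-\frac1p}\Big(\int_0^\infty(t\omega)^bu_t^p\frac{\mathrm dt}t\Big)^{\frac1p}.
\]
Stein's maximal theorem \cite{St70} gives $\|\sup_tP_tf\|_p\le C(p)\|f\|_p$ for every symmetric Markov semigroup. The last term is bounded by Theorem \ref{thm:key}.
\end{proof}

\subsection{Error Decomposition}
We first extend the estimate to the derivatives. Matrices carry the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:h2}
Let Assumptions \ref{as:domain} and \ref{as:mim} hold and let $[\omega]_q\le K$ for some $q>2$. For $h\in L^2(\Omega)$, the function $u=L^{-1}h$ satisfies
\[
\|D^2u\|_2+\|\omega^{1/2}\nabla u\|_2+\|\omega u\|_2\le C(q,K)\|h\|_2 .
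\]
\end{lemma}

\begin{proof}
Theorem \ref{thm:main} bounds $\|\omega u\|_2$, and hence $\|\Delta u\|_2$. On a smooth convex domain, each of our boundary conditions implies $\|D^2u\|_2\le\|\Delta u\|_2$ \cite[Section 3.1]{Gr}.

For the middle term we adapt an integration by parts of Lions and Villani \cite{LV}. By density let $h$ be bounded. Let $v$ solve the Neumann problem with right-hand side $|h|+\varepsilon$. Then $u,v\in H^2\cap C^1(\overline\Omega)$, $|u|\le v$, and $v>0$ on $\overline\Omega$. Put
\[
X^4=\int\frac{|\nabla u|^4}{v^2},\qquad Y^4=\int\frac{|\nabla v|^4}{v^2}.
\]
Since $\partial_\nu v=0$, we have $Y^4=\int v^{-1}\dv(|\nabla v|^2\nabla v)\le3\|\Delta v\|_2Y^2$. Since $u\,\partial_\nu u\le0$ on $\partial\Omega$ and $|u|\le v$,
\[
X^4\le-\int u\,\dv\frac{|\nabla u|^2\nabla u}{v^2}\le3\|\Delta u\|_2X^2+2X^3Y .
\]
Thus $X^2\le6\|\Delta u\|_2+12\|\Delta v\|_2$. Finally $\int\omega|\nabla u|^2\le\|\omega v\|_2X^2$. Apply Theorem \ref{thm:main} to $v$ and let $\varepsilon\to0$.
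\end{proof}

Lemma \ref{lem:h2} is the stability inequality for DGM with exact boundary conditions. To state the one for MIM, let $\mathcal P$ be a class of admissible networks, $\widehat{\mathcal L}$ a sampled version of \eqref{loss}, and $(u_{\mathcal A},\bp_{\mathcal A})\in\mathcal P$ the output of a solver. As in \cite{GFSD}, we distinguish three errors:
\[
\mathcal E_{app}=\inf_{\mathcal P}\mathcal L,\qquad
\mathcal E_{sta}=2\sup_{\mathcal P}|\mathcal L-\widehat{\mathcal L}|,\qquad
\mathcal E_{opt}=\widehat{\mathcal L}(u_{\mathcal A},\bp_{\mathcal A})-\inf_{\mathcal P}\widehat{\mathcal L}.
\]

\begin{theorem}\label{thm:mim}
Let Assumptions \ref{as:domain} and \ref{as:mim} hold and let $[\omega]_q\le K$ for some $q>2$. Then every admissible pair satisfies
\[
\|(u-u_e,\bp-\bp_e)\|_\omega^2\le C(q,K)\,\mathcal L(u,\bp).
\]
Consequently
\[
\|(u_{\mathcal A}-u_e,\bp_{\mathcal A}-\bp_e)\|_\omega^2\le C(q,K)\,(\mathcal E_{app}+\mathcal E_{sta}+\mathcal E_{opt}).
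\]
If $\omega$ is a polynomial, the constant can be taken to depend only on its degree.
\end{theorem}

\begin{proof}
Write $(\bar u,\bar\bp)$ for the error, $\be=\bar\bp-\nabla\bar u$ and $h=-\dv\bar\bp+\omega\bar u$. Then $\mathcal L=\|W^{1/2}\be\|_2^2+\|h\|_2^2$. Let $Q$ be the bilinear form of $L$. The boundary conditions give
\[
Q(\bar u,\varphi)=\int h\varphi-\int\be\cdot\nabla\varphi
\]
for all $\varphi$ in the form domain. Hence $\bar u=L^{-1}h+z$, where $Q(z,\varphi)=-\int\be\cdot\nabla\varphi$.

Lemma \ref{lem:h2} controls $L^{-1}h$. For $z$, put $X^2=\int W(|\nabla z|^2+\omega z^2)$ and take $\varphi=Wz$. The boundary term is nonnegative, and $|\nabla W|\le W\omega^{1/2}$ gives
\[
X^2\le\int|z\nabla W\cdot\nabla z|+\int|\be\cdot\nabla(Wz)|\le\tfrac12X^2+\sqrt2\,\|W^{1/2}\be\|_2X .
\]
So $X^2\le8\mathcal L$. As $W\ge\omega$, we have bounded $\|\omega\bar u\|_2$ and $\|\omega^{1/2}\nabla\bar u\|_2$. The other two terms of \eqref{norm} follow from $\bar\bp=\nabla\bar u+\be$ and $\dv\bar\bp=\omega\bar u-h$.

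The second claim holds because $\mathcal L(u_{\mathcal A},\bp_{\mathcal A})$ is at most the sum of the three errors. The last one follows from Proposition \ref{prop:tame} with $q=3$.
\end{proof}

\subsection{Riesz Transforms}
In the whole space, tame potentials also admit a pointwise estimate. Its proof is given in Section \ref{sec:survival}.

\begin{lemma}\label{lem:survival}
Let $\Omega=\R^d$ and let $\omega$ be $K$-tame and bounded, with $c_\omega>0$. Put $z_t(x)=t\sup_{0\le s\le t}P_s\omega(x)$. Then for every $b>0$,
\[
e^{-tL}1(x)\le C(b,K)(1+z_t(x))^{-b}.
\]
\end{lemma}

\begin{theorem}\label{thm:riesz}
Let $\Omega=\R^d$.
\begin{enumerate}
\item[(a)] Let $[\omega]_q\le K$ for some $q>1$. With $C=C(p,q,K)$,
\begin{align*}
\|D^2u\|_p+\|\omega u\|_p&\le C\|Lu\|_p, &&u\in C_c^\infty, &&1<p<q,\\
\|\nabla L^{-1/2}f\|_p+\|\omega^{1/2}L^{-1/2}f\|_p&\le C\|f\|_p, &&f\in L^2\cap L^p, &&1<p<2q.
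\end{align*}
\item[(b)] If $\omega$ is $K$-tame, then $\|\omega^aL^{-a}f\|_p\le C(a,K)\|f\|_p$ for all $a>0$ and $1\le p\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The terms containing $\omega$ are covered by Theorem \ref{thm:main}. For the others we follow the interpolation argument of \cite{AB}, with two dimension-free inputs. Stein's theorem \cite{St83} gives $\|\nabla(-\Delta)^{-1/2}\|_{p\to p}\le C(p)$. Applied twice, the second time to Hilbert space valued functions, it gives $\|D^2u\|_p\le C(p)\|\Delta u\|_p$. Moreover, $\|A^{is}\|_{p\to p}\le C(p)e^{\pi|s|}$ for the generator $-A$ of any symmetric contraction semigroup \cite{Co}. Both hold for $1<p<\infty$.

Let $L'$ have the potential $\min(\omega,n)+\varepsilon$. By Theorem \ref{thm:main}, $\Delta L'^{-1}$ is bounded on $L^{p_1}$ for $1<p_1<q$. This gives the first estimate for $L'$, and dominated convergence gives it for $L$. The family $(-\Delta)^\zeta L'^{-\zeta}$ is bounded on $L^{p_1}$ when $\operatorname{Re}\zeta=1$, and on every $L^{p_0}$, $1<p_0<\infty$, when $\operatorname{Re}\zeta=0$. The bounds grow at most exponentially in $\operatorname{Im}\zeta$. Analytic interpolation bounds $(-\Delta)^{1/2}L'^{-1/2}$, and thus $\nabla L'^{-1/2}$, for $1<p<2q$.

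As $n\to\infty$, monotone convergence of forms gives $L'^{-1/2}f\to(L+\varepsilon)^{-1/2}f$ in $L^2$. As $\varepsilon\to0$, $\nabla(L+\varepsilon)^{-1/2}f\to\nabla L^{-1/2}f$ in $L^2$. The bound survives both limits by lower semicontinuity.

(b) As in Theorem \ref{thm:main}, we may assume that $\omega$ is bounded and $c_\omega>0$. We use Lemma \ref{lem:survival} with $b=4a$. Since $z_t\ge t\omega$, we get $\omega^aL^{-a}1\le C$, which is the case $p=\infty$. The Cauchy--Schwarz inequality and Proposition \ref{prop:tame}(b) give
\[
t^ae^{-tL}(\omega^a)\le t^a(P_t\omega^{2a})^{1/2}(e^{-tL}1)^{1/2}\le C\min(z_t^a,z_t^{-a}).
\]
Since $z_t/t$ is nondecreasing, integration against $\mathrm dt/t$ gives $L^{-a}(\omega^a)\le C$. By duality this is the case $p=1$. Interpolation gives the remaining exponents.
\end{proof}

\section{Derivation of the Semigroup Estimates}\label{sec:derive}

In this section $\omega$ is bounded and $c_\omega>0$. These bounds serve only to justify the calculations. Constants depend on $K$ and on the exponents involved, never on $d$ or $\Omega$.

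\subsection{Estimates on One Gaussian}
Since $\Omega$ is convex, $\mu=\mu_{y,t}$ is log-concave relative to a Gaussian of variance $t$. We use three classical consequences \cite{BGL}. The first is the logarithmic Sobolev inequality $\operatorname{Ent}_\mu(w^2)\le2t\int|\nabla w|^2\d\mu$, in its dual form
\begin{equation}\label{lsi}
\int\varphi w^2\d\mu\le2t\int|\nabla w|^2\d\mu+\int w^2\d\mu\cdot\log\int e^\varphi\d\mu .
\end{equation}
The second is Herbst's inequality
\begin{equation}\label{herbst}
\log\int e^\varphi\d\mu\le\int\varphi\d\mu+\frac t2\operatorname{Lip}(\varphi)^2 .
\end{equation}
The third is the dual form of Talagrand's inequality:
\begin{equation}\label{talagrand}
\varphi(x)\le\psi(x')+\frac{|x-x'|^2}{2t}\ \text{ on }\Omega\times\Omega\quad\Longrightarrow\quad\log\int e^\varphi\d\mu\le\int\psi\d\mu .
\end{equation}
We also use Wang's Harnack inequality for the Neumann semigroup of a convex domain \cite{Wa}. For $h\ge0$ and $\theta>1$,
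\begin{equation}\label{wang}
(P_sh(x))^\theta\le P_s(h^\theta)(x')\exp\frac{\theta|x-x'|^2}{4(\theta-1)s}.
\end{equation}

For a function $\varphi$ on $\Omega$, write
\[
\widehat\varphi(y,t)=\int_\Omega G_t(y-x)\varphi(x)\d x,\qquad Z=\widehat1,\qquad M=\widehat\omega/Z .
\]
Then
\begin{equation}\label{basic}
\frac{\widehat\varphi}Z=\int\varphi\d\mu,\qquad\int_{\R^d}\widehat\varphi\d y=\int_\Omega\varphi\d x,\qquad\nabla_y\frac{\widehat\varphi}Z=\frac1t\Cov_\mu(\varphi,x).
\end{equation}

Part (c) of the next lemma is a Gaussian form of the Fefferman--Phong inequality \cite{Fe}. It is essential that $\eta$ can be arbitrarily small.

\begin{lemma}\label{lem:local}
Let $\mu=\mu_{y,t}$ satisfy $R_q(\omega;\mu)\le K$, and let $w\in H^1(\Omega)$. Then:
\begin{enumerate}
\item[(a)] $|\nabla_yM|\le Ct^{-1/2}M$;
\item[(b)] $|\Cov_\mu(w^2,x)|\le2t\,\|w\|_{L^2(\mu)}\|\nabla w\|_{L^2(\mu)}$;
\item[(c)] for each $\eta\in(0,1)$ there is $C_\eta=C(\eta,K)$ such that
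\[
\int w^2\d\mu\le\eta t\int|\nabla w|^2\d\mu+\frac{C_\eta}M\int\omega w^2\d\mu .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be a unit vector and $l(x)=\xi\cdot x-\int\xi\cdot x\d\mu$. By \eqref{herbst}, the $L^{q/(q-1)}(\mu)$ norm of $l$ is at most $C\sqrt t$. Also $\|\omega\|_{L^q(\mu)}\le KM$. H\"older's inequality and \eqref{basic} give (a).

For $\lambda>0$, \eqref{lsi} and \eqref{herbst} give
\[
\lambda\int lw^2\d\mu\le2t\int|\nabla w|^2\d\mu+\frac{t\lambda^2}2\int w^2\d\mu .
\]
Optimizing in $\lambda$ gives (b).

For (c), note that $\int\log(M/\omega)\d\mu\le\log K$ and $\int\log_+(\omega/M)\d\mu\le1$. Hence $\int\log_+(M/\omega)\d\mu\le1+\log K$. Put $\Lambda=4/\eta$. By Markov's inequality there is $\delta=\delta(\eta,K)>0$ such that $E=\{\omega<\delta M\}$ has $\mu(E)\le e^{-\Lambda}$. Taking $\varphi=\Lambda\mathbf 1_E$ in \eqref{lsi}, we find
\[
\int_Ew^2\d\mu\le\frac{2t}\Lambda\int|\nabla w|^2\d\mu+\frac{\log2}\Lambda\int w^2\d\mu .
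\]
Outside $E$ we have $w^2\le\omega w^2/(\delta M)$. Add the two bounds and use $\Lambda^{-1}\log2\le1/2$.
\end{proof}

\begin{lemma}\label{lem:hyper}
Let $r,p\ge1$, $\theta>1$ and $s=rt/(2(\theta-1))$. For bounded $h\ge0$ and $\mu=\mu_{y,t}$,
\[
\|P_sh\|_{L^r(\mu)}^p\le\int\big(P_s(h^\theta)\big)^{p/\theta}\d\mu .
\]
\end{lemma}

\begin{proof}
We may assume $\inf h>0$. By \eqref{wang}, the functions $\varphi=r\log P_sh$ and $\psi=(r/\theta)\log P_s(h^\theta)$ satisfy the hypothesis of \eqref{talagrand}. Thus
\[
\log\|P_sh\|_{L^r(\mu)}\le\frac1\theta\int\log P_s(h^\theta)\d\mu ,
\]
and Jensen's inequality finishes the proof.
\end{proof}

\subsection{A Differential Inequality}
Assume the hypotheses of Theorem \ref{thm:key}. By positivity and density it is enough to consider $0\le f\in C_c^\infty(\Omega)$, $f\ne0$. Put $u_t=e^{-tL}f$, $w=u_t^{p/2}$ and $T=1/c_\omega$. For $0<t<T$ define
\[
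m(y,t)=tM(y,t),\qquad H_t=G_t*m(\cdot,t)^b,
\]
where the convolution is over $\R^d$. The function $H_t$ is a smoothed version of $(t\omega)^b$. Lemma \ref{lem:local}(a) gives
\begin{equation}\label{slow}
|\nabla H_t|\le Ct^{-1/2}H_t .
\end{equation}
With $\rho=|\nabla w|^2+\omega w^2$, set
\begin{gather*}
J(t)=\int_\Omega H_tw^2\d x=\int_{\R^d}m^b\,\widehat{w^2}\d y,\\
D_H(t)=\int_\Omega H_t\rho\d x=\int_{\R^d}m^b\widehat\rho\d y,\qquad D(t)=\int_\Omega\rho\d x .
\end{gather*}

\begin{lemma}\label{lem:lyap}
We have $\displaystyle\sup_{0<t<T}J(t)+\int_0^TJ(t)\frac{\mathrm dt}t\le C\|f\|_p^p$.
\end{lemma}

\begin{proof}
We estimate separately the contributions of the solution and of the weight to $J'$.

\emph{Step 1: the solution.} Integration by parts with the Neumann condition gives
\begin{equation}\label{energy}
\int H_t\,\partial_t(u_t^p)=-\frac{4(p-1)}p\int H_t|\nabla w|^2-p\int H_t\omega w^2-2\int w\,\nabla H_t\cdot\nabla w .
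\end{equation}
Put $c_p=\min(4(p-1)/p,\,p)$. By \eqref{slow}, the right-hand side is at most
\[
-c_pD_H+C(D_HJ/t)^{1/2}.
\]
The same identity with weight $1$ gives
\begin{equation}\label{dissipation}
c_p\int_0^\infty D(t)\d t\le\|f\|_p^p .
\end{equation}

\emph{Step 2: the weight.} Fix $0\le\varphi\in L^1(\Omega)$. The functions $\widehat\varphi$, $\widehat\omega$ and $Z$ solve the heat equation $\partial_t=\frac12\Delta_y$. Hence
\[
\partial_tM=\tfrac12\Delta M+\nabla\log Z\cdot\nabla M .
\]
For fixed $t$, the function $M$ is bounded above and away from zero, and has bounded derivatives. If $\Omega$ is bounded, then $\nabla\log Z$ grows linearly and $\widehat\varphi$ has Gaussian decay. If $\Omega=\R^d$, then $Z=1$ and $\widehat\varphi\in W^{2,1}$. So we may integrate by parts:
\[
\frac{\mathrm d}{\mathrm dt}\int M^b\widehat\varphi\d y=-b\int M^{b-1}Z\,\nabla M\cdot\nabla\frac{\widehat\varphi}Z\d y-\frac{b(b-1)}2\int M^{b-2}|\nabla M|^2\widehat\varphi\d y .
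\]
The last term is nonpositive. Take $\varphi=w^2$, frozen at the current time. By \eqref{basic} and Lemma \ref{lem:local}(b),
\[
Z\,|\nabla(\widehat{w^2}/Z)|\le2\big(\widehat{w^2}\,\widehat\rho\,\big)^{1/2}.
\]
Restoring the factor $t^b$ and using Lemma \ref{lem:local}(a), we obtain
\[
\int(\partial_tH_t)w^2\le bJ/t+C(D_HJ/t)^{1/2}.
\]
Together with Step 1 and Young's inequality, this yields
\begin{equation}\label{ode}
J'\le-\frac{c_p}2D_H+C_1\frac Jt .
\end{equation}

\emph{Step 3: absorption.} Lemma \ref{lem:local}(c) gives $\widehat{w^2}/t\le(\eta+C_\eta/m)\widehat\rho$. Since $b\ge1$, we have $C_\eta m^{b-1}\le\eta m^b+C'_\eta$. Therefore
\[
J/t\le2\eta D_H+C'_\eta D .
\]
Choose $\eta$ so that $2\eta(C_1+1)\le c_p/2$. Then \eqref{ode} becomes
\[
J'+J/t\le CD .
\]
Moreover $J(t)\le(t\|\omega\|_\infty)^b\|f\|_p^p\to0$ as $t\to0$. Integrate in $t$ and use \eqref{dissipation}.
\end{proof}

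\subsection{Proof of Theorem \ref{thm:key}}
It remains to replace $H_t$ by $(t\omega)^b$. This costs a delay proportional to $t$. Put
\[
\theta=\sqrt p,\qquad r=\frac{pq}{q-b},\qquad R=\frac r{2(\theta-1)} .
\]
Let $0<t<T$. We have $u_{(1+R)t}\le P_{Rt}u_t$. For $\mu=\mu_{y,t}$, H\"older's inequality and Lemma \ref{lem:hyper} give
\[
\int(t\omega)^bu_{(1+R)t}^p\d\mu\le K^bm^b\|P_{Rt}u_t\|_{L^r(\mu)}^p\le K^bm^b\int\big(P_{Rt}(u_t^\theta)\big)^\theta\d\mu .
\]
Multiplying by $Z$ and integrating in $y$, we get
\[
\int_\Omega(t\omega)^bu_{(1+R)t}^p\le K^bI(Rt),\qquad\text{where}\quad I(s)=\int_\Omega H_t\big(P_s(u_t^\theta)\big)^\theta .
\]
The calculation \eqref{energy}, with exponent $\theta>1$ and no potential, together with \eqref{slow}, gives $I'(s)\le CI(s)/t$. Since $I(0)=J(t)$,
\begin{equation}\label{delay}
\int_\Omega(t\omega)^bu_{(1+R)t}^p\le CJ(t).
\end{equation}
By Lemma \ref{lem:lyap}, this bounds the part $0<t<T$ of the integral in Theorem \ref{thm:key}.

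Taking $t=T/(1+R)$ in \eqref{delay} also shows that $\int(T\omega)^b|e^{-TL}h|^p\le C\|h\|_p^p$ for all $h\in L^p$. For $t>T$, apply this to $h=u_{t-T}$, whose norm is at most $e^{1-t/T}\|f\|_p$. The result is
\[
\int_\Omega(t\omega)^bu_t^p\le C(t/T)^be^{-pt/T}\|f\|_p^p .
\]
Integration against $\mathrm dt/t$ over $(T,\infty)$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:survival}}\label{sec:survival}
Let $X_s$ be Brownian motion with generator $\Delta$, started at $x$, and put $A_t=\int_0^t\omega(X_s)\d s$. By the Feynman--Kac formula, $S_t(x):=e^{-tL}1(x)=\E e^{-A_t}$. By Proposition \ref{prop:tame}(b), $R_2(\omega;\mu)\le C$ for the Gaussians $\mu$ of every variance.

Let $\xi$ be a standard normal vector. The function $\sigma\mapsto\E\,\omega(x+\sigma\sqrt{2t}\,\xi)$ satisfies \eqref{tame} on $[0,1]$, because the geometric mean is superadditive. Substituting $s=\sigma^2t$ gives
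\begin{equation}\label{time}
\frac1t\int_0^t\log\frac{z_t(x)}{tP_s\omega(x)}\d s\le2\log K,
\end{equation}
and the integrand is nonnegative.

Put $Y=2A_{t/2}/z_t(x)$. Then $\E Y\le1$. Since $\E\log\omega(X_s)\ge\log P_s\omega(x)-C$, Jensen's inequality and \eqref{time} give $\E\log Y\ge-C$. Hence $\E\log_+(1/Y)\le C$. Distinguishing whether $Y\ge z_t^{-1/2}$ or not, we find for $z_t(x)\ge2$ that
\begin{equation}\label{weak}
S_{t/2}(x)\le e^{-\sqrt{z_t(x)}/2}+\frac C{\log z_t(x)} .
\end{equation}

We now improve this slow decay. Put $n_t=tP_t\omega$ and $\Theta=\sup_{t,x}n_t(x)^bS_t(x)$. This number is finite because $\omega$ is bounded and $c_\omega>0$. By Lemma \ref{lem:local}(a), $\log n_{t/2}$ is $Ct^{-1/2}$-Lipschitz. Also $\E\,n_{t/2}(X_{t/2})=n_t(x)/2$. Two applications of \eqref{herbst} give
\[
\E\,n_{t/2}(X_{t/2})^{-2b}\le Cn_t(x)^{-2b}.
\]
By the Markov property and the Cauchy--Schwarz inequality,
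\[
S_t(x)=\E\big[e^{-A_{t/2}}S_{t/2}(X_{t/2})\big]\le C_2\Theta\,S_{t/2}(x)^{1/2}\,n_t(x)^{-b}.
\]
Since $z_t\ge n_t$, \eqref{weak} provides $N=N(b,K)$ such that $C_2S_{t/2}(x)^{1/2}\le1/2$ whenever $n_t(x)\ge N$. Hence $\Theta\le\max(N^b,\Theta/2)$, and so $\Theta\le N^b$.

Finally, \eqref{time} provides $s\in[t/2,t]$ with $n_s(x)\ge z_t(x)/(2K^4)$. Thus $S_t(x)\le S_s(x)\le Cz_t(x)^{-b}$. As $S_t\le1$, the lemma follows. \qed

\section{Conclusions and Extensions}\label{sec:end}

On $\R^d$ and on smooth bounded convex domains, the maximal inequality for $-\Delta+\omega$ is controlled by a Gaussian reverse H\"older characteristic alone. For MIM, this means that the slow variation asked of the coefficient in \cite{GFSD} can be asked of the weight in the loss instead, which the user is free to choose. A bound on $[\omega]_q$ for some $q>2$ then makes the stability constant independent of the dimension, the domain and the contrast of $\omega$.

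The range of exponents cannot be enlarged by much. For $p>q$, the potential $|x_1|^{-1/p}$ on $\R^d$ has finite characteristic of order $q$ but is not locally in $L^p$, so $\omega L^{-1}$ is unbounded on $L^p$. The endpoint $p=\infty$ of Theorem \ref{thm:riesz}(b) does not extend to Neumann problems. On the unit ball with $\omega=\varepsilon x_1^2$, the function $\omega L^{-1}1$ tends to $(d+2)x_1^2$ as $\varepsilon\to0$.

Our constants grow very quickly with $K$, and we have not tried to optimize them. We have not determined for which $\omega$ the unshifted weight $W=\omega$ is uniformly stable. Finally, Theorem \ref{thm:mim} concerns stability only: the approximation, statistical and optimization errors may still depend on $d$ and on $\omega$.

\begin{thebibliography}{99}

\bibitem{SS} J.~Sirignano and K.~Spiliopoulos. DGM: A deep learning algorithm for solving partial differential equations. \emph{J. Comput. Phys.}, 375:1339--1364, 2018.

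\bibitem{MIM} L.~Lyu, Z.~Zhang, M.~Chen, and J.~Chen. MIM: A deep mixed residual method for solving high-order partial differential equations. \emph{J. Comput. Phys.}, 452:110930, 2022.

\bibitem{LTYZ} L.~Li, X.-C.~Tai, J.~Yang, and Q.~Zhu. Priori error estimate of deep mixed residual method for elliptic PDEs. arXiv:2206.07474, 2022.

\bibitem{GFSD} K.~Gu, P.~Fang, Z.~Sun, and R.~Du. Error analysis of mixed residual methods for elliptic equations. arXiv:2305.06193, 2023.

\bibitem{EG} W.~N.~Everitt and M.~Giertz. Inequalities and separation for Schr\"odinger type operators in $L_2(\R^n)$. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 79:257--265, 1978.

\bibitem{Shen} Z.~Shen. $L^p$ estimates for Schr\"odinger operators with certain potentials. \emph{Ann. Inst. Fourier}, 45:513--546, 1995.

\bibitem{AB} P.~Auscher and B.~Ben Ali. Maximal inequalities and Riesz transform estimates on $L^p$ spaces for Schr\"odinger operators with nonnegative potentials. \emph{Ann. Inst. Fourier}, 57:1975--2013, 2007.

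\bibitem{St83} E.~M.~Stein. Some results in harmonic analysis in $\R^n$, for $n\to\infty$. \emph{Bull. Amer. Math. Soc.}, 9:71--73, 1983.

\bibitem{Dz} J.~Dziuba\'nski. On dimension-free and potential-free estimates for Riesz transforms associated with Schr\"odinger operators. Preprint.

\bibitem{HRST} E.~Harboure, L.~de Rosa, C.~Segovia, and J.~L.~Torrea. $L^p$-dimension free boundedness for Riesz transforms associated to Hermite functions. \emph{Math. Ann.}, 328:653--682, 2004.

\bibitem{UZ} R.~Urban and J.~Zienkiewicz. Dimension free estimates for Riesz transforms of some Schr\"odinger operators. \emph{Israel J. Math.}, 173:157--176, 2009.

\bibitem{Ku} M.~Kucharski. Dimension-free estimates for positivity-preserving Riesz transforms related to Schr\"odinger operators with certain potentials. arXiv:2405.01415, 2024.

\bibitem{El} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569, 2013.

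\bibitem{KP} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 32, 2023.

\bibitem{Ou} E.~M.~Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.

\bibitem{PV} S.~Petermichl and A.~Volberg. Heating of the Ahlfors--Beurling operator: weakly quasiregular maps on the plane are quasiregular. \emph{Duke Math. J.}, 112:281--305, 2002.

\bibitem{NSV} F.~Nazarov, M.~Sodin, and A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. \emph{St. Petersburg Math. J.}, 14:351--366, 2003.

\bibitem{FG} M.~Fradelizi and O.~Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete Comput. Geom.}, 31:327--335, 2004.

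\bibitem{St70} E.~M.~Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.

\bibitem{Gr} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{LV} P.-L.~Lions and C.~Villani. R\'egularit\'e optimale de racines carr\'ees. \emph{C. R. Acad. Sci. Paris S\'er. I}, 321:1537--1541, 1995.

\bibitem{Co} M.~G.~Cowling. Harmonic analysis on semigroups. \emph{Ann. of Math.}, 117:267--283, 1983.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Wa} F.-Y.~Wang. Harnack inequalities on manifolds with boundary and applications. \emph{J. Math. Pures Appl.}, 94:304--321, 2010.

\bibitem{Fe} C.~Fefferman. The uncertainty principle. \emph{Bull. Amer. Math. Soc.}, 9:129--206, 1983.

\end{thebibliography}
\end{document}
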